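# Inertial Yosida approximation algorithms for split variational inclusion and fixed point problems under a Hardy-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dilshad et al. proved weak and strong convergence of two self-adaptive inertial algorithms for a split variational inclusion problem (SVIP) and a fixed point problem (FPP). Their Yosida indices satisfy $\mu_1,\mu_2>\frac12$, and a safeguard makes the inertial terms summable. We let the inertial parameter be arbitrary in $[0,\theta_n]$, where $\{\theta_n\}$ is bounded away from $0$ and $1$. Both conclusions persist if $\{\theta_n\}$ satisfies a discrete Hardy inequality up to a square-summable perturbation of its constant. For the SVIP with $\mu_2\le\mu_1$, this condition is also necessary for convergence on all problems and, in the strong version, for all admissible anchoring sequences. If it fails, the iterates can be unbounded on an infinite-dimensional split feasibility problem. In this setting and for nonincreasing $\{\theta_n\}$, the condition reads $\sum_n[\theta_n-\theta^*]_+^2<\infty$, where $\theta^*$ is explicit and equals $\frac13$ when $\mu_2=1$.

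**Keywords:** split variational inclusion; fixed point problem; Yosida approximation; inertial parameters; Hardy inequality; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 39A12

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $B:H_1\to H_2$ a bounded linear operator, and $M_i:H_i\to2^{H_i}$ maximal monotone mappings. The split variational inclusion problem (SVIP), studied by Moudafi [15] and Byrne et al. [7], is:

$$\text{Find } z^*\in H_1\text{ such that } 0\in M_1(z^*)\text{ and }0\in M_2(Bz^*).\tag{1.1}$$

Its solution set is denoted by $\Theta$. When $M_1$ and $M_2$ are normal cones, (1.1) is the split feasibility problem (SFP) of Censor and Elfving [8]. For the SFP, López et al. [12] introduced a step size that does not involve $\|B\|$.

Dilshad et al. [9] combined such a step size $\eta_n$ with Yosida approximations and an inertial term:

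$$u_n=z_n+\phi_n(z_n-z_{n-1}),\qquad v_n=u_n-\eta_n\big[J^{M_1}_{\mu_1}(u_n)+B^*J^{M_2}_{\mu_2}(Bu_n)\big].\tag{1.2}$$

With $z_{n+1}=v_n$, they obtained weak convergence to a point of $\Theta$. With $z_{n+1}=(1-\varphi_n-\psi_n)v_n+\varphi_nT(v_n)$ and $T$ nonexpansive, they obtained strong convergence to $P_{\mathrm{Fix}(T)\cap\Theta}(0)$. Both theorems require

$$\phi_n\|z_n-z_{n-1}\|\le\delta_n,\qquad\sum_{n=1}^\infty\delta_n<\infty.\tag{1.3}$$

Under (1.3), the inertial term is a summable perturbation of the non-inertial method.

Alvarez and Attouch [3] showed that the inertial proximal method

$$z_{n+1}=R^M_\mu\big(z_n+\phi_n(z_n-z_{n-1})\big)\tag{1.4}$$

converges weakly without (1.3) if $\{\phi_n\}$ is nondecreasing and $\sup_n\phi_n<\frac13$. Relaxed and fixed point versions are due to Alvarez [2], Attouch and Cabot [4], and Maulén et al. [13]. A strongly convergent method under the bound $\frac13$ was given by Shehu et al. [17]. These are sufficient conditions, and they keep the parameters a fixed distance inside a critical region. Larger parameters are admissible when inertia is applied only at every second step [11, 14]. The closest work to ours is [4], which treats general parameter sequences.

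These results raise the question of exactly which sequences make the safeguard unnecessary. Let $0<\inf\theta_n\le\sup\theta_n<1$, and put

$$a_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad t_n=1+a_{n+1},\tag{1.5}$$

so that $a_n=\theta_nt_n$. Our answer is expressed by the inequality

$$\sum_{n\ge1}t_n\theta_n(1+\theta_n)x_n^2\le\sum_{n\ge1}t_n(c_n+\kappa_n)(x_{n+1}-\theta_nx_n)^2,\tag{1.6}$$

where $c_n$ is determined by the algorithm and $\{\kappa_n\}$ is some square-summable sequence.

Under (1.6), we prove both theorems of [9] for arbitrary $\phi_n\in[0,\theta_n]$, and a safeguarded term may still be added (Theorems 3.1 and 3.2). For the SVIP with $\frac12<\mu_2\le\mu_1$, we prove the converse (Theorem 3.3 and Corollary 3.1). In particular, convergence holds at the critical parameter, and also for sequences that exceed it at every step by a square-summable amount. To our knowledge, this last conclusion is new even for (1.4).

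The weights $t_n$ are taken from [4]. The passage between quadratic forms and Riccati equations is classical [1]. Counterexamples that follow a curve on the unit sphere of a Hilbert space go back to Baillon [5] and Hundal [10]. What we add is the fourth-order estimate (3.12), which is responsible for the exponent $2$, and a construction showing that it cannot be improved.

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$, and $P_Q$ for the projection onto a nonempty closed convex set $Q$. Recall that $z^*=P_Q(0)$ satisfies $\langle z^*,z-z^*\rangle\ge0$ for all $z\in Q$. The letters $C$ and $\nu$ denote large and small positive constants. They may change from line to line and, like the constants in $O(\cdot)$, never depend on an iteration index.

For vectors $x,y$ and real numbers $\phi$ and $p<b$, expansion gives

$$\|(1+\phi)x-\phi y\|^2=(1+\phi)\|x\|^2-\phi\|y\|^2+\phi(1+\phi)\|x-y\|^2,\tag{2.1}$$

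$$b\|y-\phi x\|^2=p\|y\|^2-\phi^2\frac{bp}{b-p}\|x\|^2+\frac{\|b(y-\phi x)-py\|^2}{b-p}.\tag{2.2}$$

**Definition 2.1.** [6] For a maximal monotone mapping $M$ and $\mu>0$, the resolvent is $R^M_\mu=(I+\mu M)^{-1}$ and the Yosida approximation is $J^M_\mu=\frac1\mu(I-R^M_\mu)$.

The resolvent is firmly nonexpansive, the zeros of $J^M_\mu$ are those of $M$, and

$$\langle J^M_\mu x-J^M_\mu y,x-y\rangle\ge\mu\|J^M_\mu x-J^M_\mu y\|^2.$$

**Definition 2.2.** Let $0<\inf\theta_n\le\sup\theta_n<1$ and $0<\inf c_n\le\sup c_n<\infty$. We say that $\{\theta_n\}$ satisfies *condition* $\mathrm H(c_n)$ if there are $\kappa_n\ge0$ with $\sum\kappa_n^2<\infty$ such that (1.6) holds for every finitely supported real sequence $\{x_n\}$ with $x_1=0$.

**Lemma 2.1.** [6] *If $T$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

**Lemma 2.2.** [16] *Let $S\neq\emptyset$. If $\lim\|z_n-z^*\|$ exists for every $z^*\in S$ and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

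**Lemma 2.3.** [18] *Let $w_n\ge0$ and $w_{n+1}\le(1-\psi_n)w_n+\psi_n\omega_n+\gamma_n$, where $\psi_n\in[0,1]$, $\sum\psi_n=\infty$, $\limsup\omega_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $w_n\to0$.*

## 3. Main results

**Assumption 3.1.**

**(A₁)** $M_1,M_2$ are maximal monotone, $B$ is bounded and linear, $\Theta\ne\emptyset$, and $\mu=\min\{\mu_1,\mu_2\}>\frac12$.

**(A₂)** $T:H_1\to H_1$ is nonexpansive and $\mathrm{Fix}(T)\cap\Theta\ne\emptyset$.

**(A₃)** $0<\inf\theta_n\le\sup\theta_n<1$, $\delta_n\ge0$ and $\sum\delta_n<\infty$.

Set

$$G(u)=J^{M_1}_{\mu_1}(u)+B^*J^{M_2}_{\mu_2}(Bu),\qquad r(u)^2=\|J^{M_1}_{\mu_1}(u)\|^2+\|J^{M_2}_{\mu_2}(Bu)\|^2.$$

**Algorithm 3.1.** Step 0: Take $z_0,z_1\in H_1$.

Step 1: For $n\ge1$, select any $\phi_n\ge0$ with

$$(\phi_n-\theta_n)\|z_n-z_{n-1}\|\le\delta_n.\tag{3.1}$$

Put $\eta_n=r(u_n)^2/\|G(u_n)\|^2$, or $\eta_n=0$ if $G(u_n)=0$, in

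$$u_n=z_n+\phi_n(z_n-z_{n-1}),\qquad v_n=u_n-\eta_nG(u_n),\tag{3.2}$$

and set $z_{n+1}=v_n$.

**Algorithm 3.2.** Step 0: Take $z_0,z_1\in H_1$ and $\varphi_n,\psi_n\in(0,1)$ with

$$\psi_n\to0,\qquad\sum\psi_n=\infty,\qquad\inf_n\varphi_n(1-\varphi_n-\psi_n)>0.\tag{3.3}$$

Step 1: For $n\ge1$, obtain $v_n$ from (3.1) and (3.2), and set

$$z_{n+1}=(1-\varphi_n-\psi_n)v_n+\varphi_nT(v_n).$$

**Remark 3.1.** These are the iterations of [9], with (3.1) in place of (1.3). Every $\phi_n\in[0,\theta_n]$ satisfies (3.1), and so does every $\phi_n$ allowed by (1.3). The choice may depend on the iterates in any way.

**Lemma 3.1.** *Under* (A₁), *for every $z^*\in\Theta$,*

$$\|v_n-z^*\|^2\le\|u_n-z^*\|^2-(2\mu-1)\|v_n-u_n\|^2.\tag{3.4}$$

*If $u_n\rightharpoonup u$ and $v_n-u_n\to0$ along a subsequence, then $u\in\Theta$.*

*Proof.* We have $\langle G(u_n),u_n-z^*\rangle\ge\mu r(u_n)^2$ and $\|v_n-u_n\|^2=\eta_nr(u_n)^2$, which give (3.4). The first inequality also shows that $G(u_n)=0$ implies $r(u_n)=0$. Since $\|G(u_n)\|\le(1+\|B\|^2)^{1/2}r(u_n)$, in all cases

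$$r(u_n)\le(1+\|B\|^2)^{1/2}\|v_n-u_n\|.$$

Now apply Lemma 2.1 to the two resolvents. □

The next lemma relates (1.6) to the Riccati equation

$$p_{n-1}=\frac{a_n}{1+a_n}\big(1+\theta_n+\theta_n\Gamma_n\big)\quad(n\ge2),\qquad\Gamma_n=\frac{b_np_n}{b_n-p_n},\qquad0<p_n<b_n.\tag{3.5}$$

**Lemma 3.2.** *Let* (A₃) *hold, and let $b_n=c_n+\kappa_n$ lie in a compact subset of $(0,\infty)$.*

*(i) If (1.6) holds, then (3.5) has a solution after $\kappa_1$ is increased by $1$.*

*(ii) If $\{p_n\}$ satisfies (3.5) with "$\ge$" in place of the first equality, then (1.6) holds.*

*(iii) Every solution of (3.5) satisfies, for $n\ge2$,*

$$\Gamma_n\le C,\qquad b_n-p_n\ge\nu,\qquad p_{n-1}\ge a_n+\nu,\qquad p_{n-1}-\theta_n\Gamma_n\le\theta_n.\tag{3.6}$$

*Proof.* (i) By continuity, (1.6) holds for all $x\in\ell^2$ with $x_1=0$. For $n\ge2$, define $p_{n-1}$ by

$$t_{n-1}p_{n-1}=\sup\Big\{\sum_{m\ge n}t_m\big[\theta_m(1+\theta_m)x_m^2-b_m(x_{m+1}-\theta_mx_m)^2\big]:x\in\ell^2,\ x_n=1\Big\}.$$

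The choice $x_{m+1}=\theta_mx_m$ shows that $p_{n-1}>0$. Inequality (1.6) with $x_1=\dots=x_{n-1}=0$ shows that $p_{n-1}\le b_{n-1}$, and that the analogous supremum with $x_n=0$ is zero. By homogeneity,

$$t_{n-1}p_{n-1}=a_n(1+\theta_n)+t_n\sup_{x\in\mathbb R}\big[p_nx^2-b_n(x-\theta_n)^2\big].$$

The left side is finite and $\theta_n>0$, so $p_n<b_n$ for $n\ge2$. By (2.2), the last supremum is $\theta_n^2\Gamma_n$. This is (3.5), and increasing $\kappa_1$ ensures $p_1<b_1$.

(ii) For $n\ge2$, (2.2) gives

$$t_n\big[b_n(x_{n+1}-\theta_nx_n)^2-\theta_n(1+\theta_n)x_n^2\big]\ge t_np_nx_{n+1}^2-t_{n-1}p_{n-1}x_n^2.\tag{3.7}$$

For $n=1$, the left side is $t_1b_1x_2^2\ge t_1p_1x_2^2$. Summation proves (1.6).

(iii) Since $a_n=\theta_n+\theta_na_{n+1}$, we have

$$p_{n-1}-a_n=\frac{a_n\theta_n}{1+a_n}(\Gamma_n-a_{n+1}),\qquad\Gamma_n\ge p_n+\frac{p_n^2}{b_n}.$$

The factor $a_n\theta_n/(1+a_n)$ is at most $\sup\theta_n<1$, and $p_n-a_{n+1}$ is bounded. Iteration therefore gives $p_{n-1}\ge a_n$, and substituting this back gives $p_{n-1}\ge a_n+\nu$. The identity $\theta_n\Gamma_n=(1+1/a_n)p_{n-1}-1-\theta_n$ yields the first and last bounds in (3.6). Finally, $b_n-p_n=b_np_n/\Gamma_n\ge\nu$. □

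The following estimate serves both algorithms. Write

$$d_n=z_n-z_{n-1},\qquad X_n=\|d_n\|^2+\|d_{n+1}\|^2.$$

**Proposition 3.1.** *Assume* (A₃) *and $\mathrm H(c_n)$. Let $u_n=z_n+\phi_nd_n$, where $\phi_n\ge0$ satisfies (3.1). Let $z_{n+1}=(1-\psi_n)y_n$, where $\psi_n\in[0,1)$ and $\psi_n\to0$. Suppose that, for some point $z^*$ and some $C_1\ge0$,*

$$\sigma_n:=\|u_n-z^*\|^2-(c_n-C_1\psi_n)\|y_n-u_n\|^2-\|y_n-z^*\|^2\ge0.$$

*Then $\{z_n\}$ is bounded. Moreover, there are numbers $\hat t_n\in[1,C]$ and $F_n\ge\nu\|z_n-z^*\|^2-o(1)$ such that, for all large $n$,*

$$F_{n+1}\le(1-\nu\psi_n)F_n-\nu X_n^2-2\hat t_n\psi_n\langle z^*,z_n-z^*\rangle+C(\kappa_n^2+\delta_n+\psi_n^{4/3}).\tag{3.8}$$

*If $X_n\to0$, then $F_n-\|z_n-z^*\|^2\to0$.*

*Proof.* Throughout, $n$ is large. Take $b_n,p_n,\Gamma_n$ from Lemma 3.2, and put

$$\hat\phi_n=\min\{\phi_n,\theta_n\},\qquad\hat u_n=z_n+\hat\phi_nd_n,\qquad e_n=z_{n+1}-\hat u_n=d_{n+1}-\hat\phi_nd_n.$$

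Then $\|u_n-\hat u_n\|\le\delta_n$. Define $\hat a_n,\hat t_n$ by (1.5) with $\hat\phi$ in place of $\theta$, so that $0\le\hat a_n\le a_n$. Let

$$h_n=\|z_n-z^*\|^2,\qquad\Lambda_n=1+\|z_n-z^*\|+\|d_n\|.$$

Since $\|y_n-z^*\|\le\|u_n-z^*\|$, the vectors $u_n,y_n,z_{n+1}$ are $O(\Lambda_n)$, and $\Lambda_{n+1}\le C\Lambda_n$.

*Step 1: the energy.* Let

$$\hat\sigma_n=\|\hat u_n-z^*\|^2-c_n\|e_n\|^2-h_{n+1}=-2\langle e_n,\hat u_n-z^*\rangle-(1+c_n)\|e_n\|^2.$$

Inserting $y_n=z_{n+1}+\psi_ny_n$ and $y_n-u_n=e_n+\psi_ny_n+\hat u_n-u_n$ in $\sigma_n$, we get

$$\hat\sigma_n=\sigma_n+2\psi_n\langle z_n,z_n-z^*\rangle+O\big(\psi_n\Lambda_n\sqrt{X_n}+(\psi_n^2+\delta_n)\Lambda_n^2\big).\tag{3.9}$$

Define

$$\begin{aligned}E_n&=h_n+\hat a_n(h_n-h_{n-1})+(1+\hat a_n)p_{n-1}\|d_n\|^2\\&=\|z_n+\hat a_nd_n-z^*\|^2+(1+\hat a_n)(p_{n-1}-\hat a_n)\|d_n\|^2.\end{aligned}$$

By (3.6),

$$\nu(h_n+\|d_n\|^2)\le E_n\le C(h_n+\|d_n\|^2).\tag{3.10}$$

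By (2.1),

$$h_{n+1}-h_n=\hat\phi_n(h_n-h_{n-1})+\hat\phi_n(1+\hat\phi_n)\|d_n\|^2-b_n\|e_n\|^2+\kappa_n\|e_n\|^2-\hat\sigma_n.$$

Multiply by $\hat t_n$ and apply (2.2) to $b_n\|e_n\|^2$. With $\xi_n=b_ne_n-p_nd_{n+1}$, this gives

$$E_{n+1}-E_n=-g_n\|d_n\|^2-\frac{\hat t_n\|\xi_n\|^2}{b_n-p_n}+\hat t_n\big(\kappa_n\|e_n\|^2-\hat\sigma_n\big).$$

Here, by (3.5) and $\hat a_n\le a_n$,

$$g_n=(1+\hat a_n)\Big[p_{n-1}-\frac{\hat a_n}{1+\hat a_n}(1+\hat\phi_n+\hat\phi_n\Gamma_n)\Big]\ge\frac{a_n}{1+a_n}(\theta_n-\hat\phi_n).$$

Set

$$D_n=\sigma_n+\|\xi_n\|^2+(\theta_n-\hat\phi_n)\|d_n\|^2+(\psi_n+\delta_n)^2\Lambda_n^2=O(\Lambda_n^2).$$

We have $\langle z_n,z_n-z^*\rangle=h_n+\langle z^*,z_n-z^*\rangle$, and (3.10) gives $h_n\ge\nu E_n-\Lambda_n\sqrt{X_n}$. Hence (3.9) yields

$$\begin{aligned}E_{n+1}\le{}&(1-\nu\psi_n)E_n-\nu D_n-2\hat t_n\psi_n\langle z^*,z_n-z^*\rangle\\&+C\big[\kappa_nX_n+\psi_n\Lambda_n\sqrt{X_n}+(\psi_n^2+\delta_n)\Lambda_n^2\big].\end{aligned}\tag{3.11}$$

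*Step 2: a fourth-order estimate.* Let $\bar D_n=D_n+D_{n+1}$. We claim that

$$X_n\le C\Lambda_n\sqrt{\bar D_n}.\tag{3.12}$$

Put $\alpha_n=p_n/b_n$ and $\beta_n=\theta_n\Gamma_n/b_n$. By (3.6), both lie in a compact subset of $(0,\infty)$. Since

$$\xi_n=b_ne_n-p_nd_{n+1}=(b_n-p_n)e_n-p_n\hat\phi_nd_n$$

and $(\theta_n-\hat\phi_n)\|d_n\|\le\sqrt{D_n}$, we have

$$e_n=\alpha_nd_{n+1}+O(\sqrt{D_n})=\beta_nd_n+O(\sqrt{D_n}).\tag{3.13}$$

By (3.9), $|\hat\sigma_n|\le\sigma_n+C(\psi_n+\delta_n)\Lambda_n^2\le C\Lambda_n\sqrt{D_n}$. Write $d=d_{n+1}$ and substitute (3.13) into $\hat\sigma_n$ and $\hat\sigma_{n+1}$:

$$2\langle d,\hat u_n-z^*\rangle+(1+c_n)\alpha_n\|d\|^2=O\big(\Lambda_n\sqrt{\bar D_n}\big),$$

$$2\langle d,\hat u_{n+1}-z^*\rangle+(1+c_{n+1})\beta_{n+1}\|d\|^2=O\big(\Lambda_n\sqrt{\bar D_n}\big).$$

Also $\hat u_{n+1}-\hat u_n=e_n+\hat\phi_{n+1}d=(\alpha_n+\theta_{n+1})d+O(\sqrt{\bar D_n})$. Subtraction gives

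$$\big[\alpha_n+\beta_{n+1}+2\theta_{n+1}-c_n\alpha_n+c_{n+1}\beta_{n+1}\big]\|d\|^2=O\big(\Lambda_n\sqrt{\bar D_n}\big).$$

By (3.6), $b_n\alpha_n-b_{n+1}\beta_{n+1}=p_n-\theta_{n+1}\Gamma_{n+1}\le\theta_{n+1}$. The bracket is therefore at least $\theta_{n+1}$ once $\kappa_{n+1}\le1$. This bounds $\|d_{n+1}\|^2$, and (3.13) then bounds $\|d_n\|^2$. Thus (3.12) holds.

*Step 3: absorption of the errors.* For any $\vartheta>0$, (3.12) and Young's inequality give

$$C\big[\kappa_nX_n+\psi_n\Lambda_n\sqrt{X_n}\big]\le\vartheta\bar D_n+C_\vartheta(\kappa_n^2+\psi_n^{4/3})\Lambda_n^2.$$

Next, $\sigma_n\le\|u_n-z^*\|^2$ and $\|z_{n+1}-z^*\|\le\|u_n-z^*\|+\psi_n\|z^*\|$. Hence $D_n\le CE_n+C(\psi_n+\delta_n)^2$. Fix $\vartheta\le\nu/4$, with $\nu$ as in (3.11), so small that

$$F_n=E_n-2\vartheta D_n\quad\text{satisfies}\quad\tfrac12E_n-o(1)\le F_n\le E_n.$$

Then $\Lambda_n^2\le C(1+F_n)$, and (3.11) implies

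$$F_{n+1}\le(1-\nu\psi_n)F_n-\vartheta\bar D_n-2\hat t_n\psi_n\langle z^*,z_n-z^*\rangle+C(\kappa_n^2+\delta_n+\psi_n^{4/3})(1+F_n).\tag{3.14}$$

The inner product term is at most $\frac\nu4\psi_n(1+F_n)+C\psi_n$. Thus $W_n=1+F_n$ satisfies

$$W_{n+1}\le\big(1-\tfrac\nu2\psi_n+C(\kappa_n^2+\delta_n)\big)W_n+C\psi_n.$$

So $\max\{W_n,2C/\nu\}$ grows at step $n$ by a factor of at most $1+C(\kappa_n^2+\delta_n)$. Consequently $\{F_n\}$, $\{\Lambda_n\}$ and $\{z_n\}$ are bounded, and (3.8) follows from (3.12) and (3.14).

Finally, if $X_n\to0$, then $y_n-u_n\to0$, so $D_n\to0$. Also $E_n-h_n\to0$, and hence $F_n-h_n\to0$. □

**Theorem 3.1.** *Let* (A₁) *and* (A₃) *hold, and let $\{\theta_n\}$ satisfy $\mathrm H(2\mu-1)$. Then every sequence $\{z_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Theta$.*

*Proof.* Let $z^*\in\Theta$. By (3.4), Proposition 3.1 applies with $y_n=v_n$ and $\psi_n=0$. Since $\{F_n\}$ is bounded below, (3.8) shows that it converges and that $\sum X_n^2<\infty$. Hence $\|z_n-z^*\|$ converges, $u_n-z_n\to0$ and $v_n-u_n\to0$. Lemmas 3.1 and 2.2 complete the proof. □

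**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\{\theta_n\}$ satisfy $\mathrm H(c_n)$, where*

$$\frac1{c_n}=\frac1{2\mu-1}+\frac{\varphi_n}{1-\varphi_n}.\tag{3.15}$$

*Then every sequence $\{z_n\}$ generated by Algorithm 3.2 converges strongly to $z^*=P_{\mathrm{Fix}(T)\cap\Theta}(0)$. If $T=I$, condition $\mathrm H(2\mu-1)$ suffices.*

*Proof.* We have $z_{n+1}=(1-\psi_n)y_n$, where $y_n=v_n+\frac{\varphi_n}{1-\psi_n}(Tv_n-v_n)$. By (2.1), (3.4) and the nonexpansiveness of $T$,

$$(2\mu-1)\|v_n-u_n\|^2+\frac{1-\varphi_n-\psi_n}{\varphi_n}\|y_n-v_n\|^2\le\|u_n-z^*\|^2-\|y_n-z^*\|^2.\tag{3.16}$$

By the Cauchy–Schwarz inequality and (3.3), the left side is at least

$$\Big(\frac1{2\mu-1}+\frac{\varphi_n}{1-\varphi_n-\psi_n}\Big)^{-1}\|y_n-u_n\|^2\ge(c_n-C_1\psi_n)\|y_n-u_n\|^2.$$

Thus Proposition 3.1 applies. If $T=I$, then $y_n=v_n$ and it applies with $c_n=2\mu-1$. In either case $\{z_n\}$ is bounded, and

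$$F_{n+1}\le(1-\nu\psi_n)F_n+\psi_n\omega_n+C(\kappa_n^2+\delta_n),$$

where

$$\omega_n=-\frac{\nu X_n^2}{\psi_n}-2\hat t_n\langle z^*,z_n-z^*\rangle+C\psi_n^{1/3}.$$

We claim that $\limsup\omega_n\le0$. Otherwise, along a subsequence, $\omega_n$ is bounded below by a positive number and $z_n\rightharpoonup z$. Along this subsequence $X_n^2=O(\psi_n)$, so $u_n-z_n\to0$ and $y_n-u_n\to0$. The right side of (3.16) then tends to zero, whence $v_n-u_n\to0$ and $Tv_n-v_n\to0$. By Lemmas 3.1 and 2.1, $z\in\mathrm{Fix}(T)\cap\Theta$. Therefore

$$\langle z^*,z_n-z^*\rangle\to\langle z^*,z-z^*\rangle\ge0,$$

which contradicts the positive lower bound on $\omega_n$.

Lemma 2.3 now gives $[F_n]_+\to0$, and so $z_n\to z^*$. □

We turn to necessity.

**Theorem 3.3.** *Let $\mu_1,\mu_2>\frac12$, let* (A₃) *hold, and suppose that $\mathrm H(2\mu_2-1)$ fails. Then there are a separable Hilbert space $H_1$, a closed convex set $Q\subset H_2=H_1\times\mathbb R$ containing $0$, and initial points with the following property. For $M_1=0$, $M_2=N_Q$ and $Bz=(z,0)$, Algorithm 3.1 with $\phi_n=\theta_n$ satisfies $\|z_n\|\to\infty$.*

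*The same statement holds for Algorithm 3.2 with $T=I$ and suitable sequences satisfying (3.3).*

*Proof.* In this proof, write $\mu$ for $\mu_2$ and put $c=2\mu-1$. We first construct the step lengths, then a trajectory, and finally a set $Q$ that produces this trajectory.

*Step 1: the step lengths.* We solve the system

$$x_1=1,\qquad x_{n+1}=\theta_nx_n+\varepsilon_n,\qquad t_n(c\varepsilon_n+\varepsilon_n^3)=\sum_{m>n}\theta_{n+1}\cdots\theta_{m-1}\,a_m(1+\theta_m)x_m,\tag{3.17}$$

where an empty product is $1$. Given a nonnegative sequence $\varepsilon$, form $x$ and solve the last equation for a new sequence $\varepsilon$. This map preserves order. If $0\le\varepsilon\le A$, the sum in (3.17) is at most $C(1+A)$, which is at most $A^3$ for large $A$. The iterates starting from $0$ therefore increase to a bounded positive solution.

Put $b_n=c+\varepsilon_n^2$ and $p_n=b_n\varepsilon_n/x_{n+1}\in(0,b_n)$. Then $\theta_n\Gamma_nx_n=b_n\varepsilon_n$, and (3.17) gives

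$$t_{n-1}b_{n-1}\varepsilon_{n-1}=a_n(1+\theta_n)x_n+a_nb_n\varepsilon_n.$$

This is (3.5). By Lemma 3.2(ii), (1.6) holds with $\kappa_n=\varepsilon_n^2$. As $\mathrm H(c)$ fails, $\sum\varepsilon_n^4=\infty$.

We also have

$$\nu x_n\le\varepsilon_n\le Cx_n,\qquad\tfrac12\varepsilon_n\le\Delta_n:=\varepsilon_n+\theta_{n+1}x_{n+1}+\mu(\varepsilon_{n+1}-\varepsilon_n)\le C\varepsilon_n.\tag{3.18}$$

The bounds on $\varepsilon_n$ follow from (3.6), and they imply the upper bound on $\Delta_n$. The lower bound on $\Delta_n$ is clear if $\varepsilon_{n+1}\ge\varepsilon_n$. Otherwise it follows from $\mu=(1+c)/2$ and

$$c(\varepsilon_n-\varepsilon_{n+1})\le b_n\varepsilon_n-b_{n+1}\varepsilon_{n+1}=(p_n-\theta_{n+1}\Gamma_{n+1})x_{n+1}\le\theta_{n+1}x_{n+1}.$$

For our sequence, (3.7) is an equality. Hence $\pi_n=\theta_n(1+\theta_n)x_n^2-c\varepsilon_n^2$ satisfies $\sum_{n\le N}t_n\pi_n=\sum_{n\le N}t_n\varepsilon_n^4+O(1)$.

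Now multiply all $x_n$ and $\varepsilon_n$ by a small number $\lambda>0$, and keep the notation. From here on, constants are independent of $\lambda$. The bounds (3.18) persist, $x_n\le C\lambda$, and

$$\sum_{n\le N}t_n\pi_n\ge\nu\lambda^{-2}\sum_{n\le N}x_n^4-C,\qquad\sum_{n\ge1}x_n^4=\infty.\tag{3.19}$$

For Algorithm 3.1, put $\psi_n=0$. For Algorithm 3.2, put $\varphi_n=\frac12$ and $\psi_n=x_n^4/(1+\sum_{j\le n}x_j^4)$; these satisfy (3.3) by the Abel–Dini theorem. In both cases $\psi_n\le x_n^4$.

*Step 2: the trajectory.* By (3.18), $q=\sup_n\theta_nx_n/x_{n+1}<1$. Let $m_n=\sum_{j\le n}q^{n-j}x_j$. Then $x_n\le m_n\le C\lambda$, and Young's convolution inequality gives $\sum_{n\le N}m_n^4\le C\sum_{n\le N}x_n^4$. Define

$$\rho_1=0,\qquad\rho_{n+1}=\theta_n\rho_n+\tfrac12\pi_n-\lambda^{-1}x_n^2m_n^2,\qquad R_0=1,\qquad R_n=R_{n-1}e^{\rho_n}.$$

Since $\rho_{n+1}-\theta_n\rho_n=O(x_n^2)$, we have $|\rho_{n+1}|/x_{n+1}\le q|\rho_n|/x_n+Cx_n$. Thus $\rho_n$ and $\rho_{n+1}$ are $O(x_nm_n)$. Moreover, by (3.19),

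$$\log R_N+t_N\rho_{N+1}=\sum_{n\le N}t_n(\rho_{n+1}-\theta_n\rho_n)\ge(\nu\lambda^{-2}-C\lambda^{-1})\sum_{n\le N}x_n^4-C.$$

Hence $R_N\to\infty$ when $\lambda$ is small.

Let $H_1$ be the space of complex functions that are square integrable for the measure $\frac12\operatorname{sech}(\pi\xi/2)\,d\xi$ on $\mathbb R$, regarded as a real Hilbert space. The curve $w(s)=e^{is\xi}$ has bounded derivatives of all orders, and

$$\langle w(s),w(s')\rangle=K(s-s'),\qquad K=\operatorname{sech}.$$

In particular, $\|w\|=\|w'\|=1$, so $w'$ is orthogonal to $w$ and $w''$. Put $s_0=0$, $s_n=x_1+\dots+x_n$, and

$$z_n=R_nw(s_n),\qquad u_n=z_n+\theta_n(z_n-z_{n-1}),\qquad f_n=\frac{z_{n+1}}{1-\psi_n}-u_n.$$

Then $f_n=R_n\mathcal D_nw$, where

$$\mathcal D_ng=\frac{e^{\rho_{n+1}}}{1-\psi_n}g(s_{n+1})-(1+\theta_n)g(s_n)+\theta_ne^{-\rho_n}g(s_{n-1}).$$

Taylor's formula gives scalars $A_n,A_n'=O(x_n^2)$ such that

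$$\mathcal D_ng=\varepsilon_ng'(s_n)+A_ng(s_n)+A_n'g''(s_n)+O\big(x_n^2m_n\|g\|_{C^3[s_{n-1},s_{n+1}]}\big).\tag{3.20}$$

By orthogonality, $\|f_n\|^2=R_n^2[\varepsilon_n^2+O(x_n^2m_n^2)]$. Also,

$$R_n^{-2}\|z_n-z_{n-1}\|^2=(1-e^{-\rho_n})^2+2e^{-\rho_n}(1-K(x_n))=x_n^2+O(x_n^2m_n^2).$$

Using (2.1), we obtain

$$\begin{aligned}-\langle f_n,u_n\rangle-\mu\|f_n\|^2&=\tfrac12\big(\|u_n\|^2-c\|f_n\|^2-\|u_n+f_n\|^2\big)\\&=R_n^2\big[\theta_n\rho_n-\rho_{n+1}+\tfrac12\pi_n+O(x_n^2m_n^2)\big]\\&=R_n^2\big(\lambda^{-1}+O(1)\big)x_n^2m_n^2.\end{aligned}$$

Define

$$\tau_n=\frac{f_n}{R_n\varepsilon_n},\qquad L_n(z)=\frac{\mu\|f_n\|^2}{R_n\varepsilon_n}-\langle\tau_n,z-u_n\rangle.$$

For small $\lambda$, we have shown that $\|\tau_n\|=1+O(\lambda)$ and

$$L_n(0)\le0,\qquad L_n(u_n)=\mu R_n\varepsilon_n(1+O(\lambda)),\qquad-\langle\tau_n,u_n\rangle=\mu R_n\varepsilon_n(1+O(\lambda)).\tag{3.21}$$

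*Step 3: weights for the affine functions $L_n$.* We construct a decreasing positive sequence $\{\gamma_n\}$ and a number $q_2\in(0,1)$ such that

$$\gamma_iL_i(u_j)\le q_2\gamma_jL_j(u_j)\qquad(i\ne j).\tag{3.22}$$

Put $\bar s_n=s_n+\theta_nx_n$ and $\zeta_n=\bar s_n+\mu\varepsilon_n$. Then $\bar s_{n+1}-\bar s_n\ge\varepsilon_n$ and $\zeta_{n+1}-\zeta_n=\Delta_n$. Starting from any $\gamma_1>0$, define

$$\frac{\gamma_i}{\gamma_{i+1}}=1+\frac{\Delta_i}{(\mu-\frac12)\varepsilon_i}\in(1,C].$$

For $s<\zeta_i$,

$$\frac{\gamma_{i+1}(\zeta_{i+1}-s)}{\gamma_i(\zeta_i-s)}=\frac{1+\Delta_i/(\zeta_i-s)}{1+\Delta_i/((\mu-\frac12)\varepsilon_i)}.$$

If $s\le\bar s_i$, then $\zeta_i-s\ge\mu\varepsilon_i$. If $\bar s_{i+1}\le s<\zeta_i$, then $\zeta_i-s\le(\mu-1)\varepsilon_i$. By (3.18), there is $q_1\in(0,1)$, independent of $\lambda$, such that the ratio is at most $q_1$ in the first case and at least $1/q_1$ in the second. Multiplying these ratios gives, for all $i,j$,

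$$\gamma_i[\zeta_i-\bar s_j]_+\le q_1^{|i-j|}\gamma_j\mu\varepsilon_j.\tag{3.23}$$

We transfer (3.23) to $H_1$. Let $k_i(s)=-\langle\tau_i,w(s)\rangle$. Every derivative of $K$ is $O(K)$, and $K(s+h)\le e^{|h|}K(s)$. Hence (3.20) gives, uniformly in $s$,

$$k_i^{(l)}(s)=K^{(l+1)}(s-s_i)+O(x_i)K(s-s_i),\qquad l=0,1,2.$$

Thus $k_i(s)=K(s-s_i)[\chi_i(s)-\tanh(s-s_i)]$, where $\chi_i$ and $\chi_i'$ are $O(x_i)$. Write $S=s_j-s_i$. Since $K''=(2\tanh^2-1)K$,

$$\chi_i(s_j)=\chi_i(s_i)+O(x_i|\tanh S|),\qquad k_i'(s_j)=K(S)\big[-1+O(x_i+|\tanh S|)\big].$$

Expand $-\langle\tau_i,u_j\rangle/R_j=(1+\theta_j)k_i(s_j)-\theta_je^{-\rho_j}k_i(s_{j-1})$ about $s_j$. The result is

$$K(S)\big[\chi_i(s_i)-\tanh S-\theta_jx_j+O(\lambda)(x_i+x_j+|\tanh S|)\big].$$

For $j=i$, comparison with (3.21) shows that $\chi_i(s_i)=\zeta_i-s_i+O(\lambda x_i)$. Since $L_i(0)\le0$, we conclude that

$$L_i(u_j)\le R_jK(S)\big[\zeta_i-s_i-\tanh S-\theta_jx_j+O(\lambda)(x_i+x_j+|\tanh S|)\big].\tag{3.24}$$

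We estimate the bracket in two cases.

**Case I.** Let $i>j$. The bracket is at most $C\sum_{n=j}^ix_n$. By (3.18), this is at most $C(\zeta_i-\bar s_j)$.

**Case II.** Let $i<j$. For small $\lambda$, the bracket is at most $Cx_i-\frac14\min\{S,1\}$. It is therefore nonpositive if $S\ge4Cx_i$. If $S<4Cx_i$, then $x_j\le S=O(x_i)$, and the bracket equals $\zeta_i-\bar s_j+O(\lambda x_i)$. By (3.18), this is at most $\zeta_{i+1}-\bar s_j$.

Combining the two cases with (3.21), (3.23) and $\gamma_i\le C\gamma_{i+1}$, we get

$$\gamma_iL_i(u_j)\le Cq_1^{|i-j|}\gamma_jL_j(u_j).$$

Fix $N_0$, independent of $\lambda$, with $Cq_1^{N_0}\le q_1$. This settles $|i-j|\ge N_0$.

For $0<|i-j|<N_0$, the quantities $x_i/x_j$, $|S|/x_j$ and $\gamma_i/\gamma_j$ are bounded. The bracket in (3.24) then equals $\zeta_i-\bar s_j+O(\lambda x_j)$, and (3.23) gives

$$\gamma_iL_i(u_j)\le(q_1+O(\lambda))\gamma_jL_j(u_j).$$

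Fixing $\lambda$ small enough proves (3.22) with $q_2=(1+q_1)/2$.

*Step 4: the set $Q$.* Take $\gamma_1$ so small that the unit vectors

$$\mathbf n_i=\Big(-\gamma_i\tau_i,\sqrt{1-\gamma_i^2\|\tau_i\|^2}\Big)\in H_1\times\mathbb R$$

are defined and satisfy $\langle\mathbf n_i,\mathbf n_j\rangle\ge q_2$ for all $i,j$. Let

$$Q=\{y\in H_2:\langle\mathbf n_i,y\rangle+\gamma_iL_i(0)\le0\text{ for all }i\ge1\}.$$

By (3.21), $0\in Q$, so $0\in\Theta$. Note that $\langle\mathbf n_i,Bz\rangle+\gamma_iL_i(0)=\gamma_iL_i(z)$.

The projection of $Bu_j$ onto the $j$th half-space is $Bu_j-\gamma_jL_j(u_j)\mathbf n_j$. By (3.22), this point lies in $Q$, so it equals $P_Q(Bu_j)$. Therefore

$$J^{M_2}_{\mu}(Bu_j)=\frac{\gamma_jL_j(u_j)}\mu\mathbf n_j,\qquad\eta_j=\frac1{\gamma_j^2\|\tau_j\|^2},\qquad-\eta_jG(u_j)=\frac{L_j(u_j)}{\mu\|\tau_j\|^2}\tau_j=f_j.$$

By induction, the algorithm started at $z_0,z_1$ generates exactly $\{z_n\}$, and $\|z_n\|=R_n\to\infty$. □

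Theorems 3.1–3.3 combine into a characterization.

**Corollary 3.1.** *Let $\frac12<\mu_2\le\mu_1$ and let* (A₃) *hold. The following assertions are equivalent.*

*(i) The sequence $\{\theta_n\}$ satisfies $\mathrm H(2\mu_2-1)$.*

*(ii) On every SVIP with $\Theta\neq\emptyset$, every sequence generated by Algorithm 3.1 converges weakly to a solution.*

*(iii) On every SVIP with $\Theta\neq\emptyset$, and for all parameters satisfying (3.3), every sequence generated by Algorithm 3.2 with $T=I$ converges strongly to $P_\Theta(0)$.*

*(iv) On every solvable SFP, every sequence generated by Algorithm 3.1 with $\phi_n=\theta_n$ is bounded.*

**Remark 3.2.** For $T\ne I$, we do not claim that the constant (3.15) is necessary. However, the FPP can be included in Corollary 3.1 without changing the condition. Since $(I+T)/2$ is firmly nonexpansive, $(I-T)/(2\mu_2)=J_{\mu_2}^{M_3}$ for a maximal monotone $M_3$ whose zero set is $\mathrm{Fix}(T)$ [6]. Replace $M_2$ by $M_2\times M_3$ and $Bz$ by $(Bz,z)$. Under (A₂), assertion (iii) then gives strong convergence to $P_{\mathrm{Fix}(T)\cap\Theta}(0)$.

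To make the condition explicit, let

$$\theta^*(c)=\frac{2c}{2c+1+\sqrt{8c+1}}.\tag{3.25}$$

This is the root in $(0,1)$ of $\theta(1+\theta)=c(1-\theta)^2$.

**Proposition 3.2.** *Let* (A₃) *hold and $c>0$. If $\sum[\theta_n-\theta^*(c)]_+^2<\infty$, then $\mathrm H(c)$ holds. The converse is true when $\{\theta_n\}$ is nonincreasing.*

*Proof.* Write $\theta^*=\theta^*(c)$. For fixed $b_n$ and $p_n$, the right side of the first equation in (3.5) is nondecreasing in every $\theta_m$. By Lemma 3.2, $\mathrm H(c)$ therefore passes to smaller sequences. So we may assume that $\theta_n=\theta^*+k_n$ with $0\le k\in\ell^2$.

For the constant sequence $\theta^*$, (1.6) holds with $\kappa_n=0$, because $\sum(x_{n+1}-\theta^*x_n)^2\ge(1-\theta^*)^2\sum x_n^2$. With $a^*=\theta^*/(1-\theta^*)$, we have

$$a_n-a^*=k_nt_n+\theta^*(a_{n+1}-a^*),$$

so $\{a_n-a^*\}\in\ell^2$. Replacing $\theta^*$ by $\theta_n$ thus changes the difference of the two sides of (1.6), with $\kappa_n=0$, by at most $\sum k_n'x_n^2$ for some $0\le k'\in\ell^2$.

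Let $\bar\theta=\sup\theta_n$. Since $x_1=0$,

$$x_n^2\le C\sum_{j<n}\bar\theta^{\,n-j}(x_{j+1}-\theta_jx_j)^2.$$

Hence (1.6) holds with $\kappa_j=C\sum_{n>j}\bar\theta^{\,n-j}k_n'$, which is square-summable.

Conversely, let $\{\theta_n\}$ be nonincreasing and satisfy $\mathrm H(c)$. We may assume that $k_n=\theta_n-\theta^*>0$ for all $n$. Test (1.6) with $x_n=\sin(\pi(n-N)/N)$ for $N\le n\le2N$, and $x_n=0$ otherwise. On this interval,

$$(x_{n+1}-\theta_nx_n)^2=(1-\theta_n)^2x_n^2+O(1/N),\qquad\theta_n(1+\theta_n)-c(1-\theta_n)^2\ge k_{2N}.$$

Therefore $Nk_{2N}\le C+C\sum_{n=N}^{2N}\kappa_n$, and so

$$Nk_{2N}^2\le\frac CN+C\sum_{n=N}^{2N}\kappa_n^2.$$

Sum over $N=2^j$. Cauchy's condensation test gives $\sum k_n^2<\infty$. □

**Corollary 3.2.** *Replace (3.1) by the requirement that $\phi_n\ge0$ and $\sum[\phi_n-\theta^*(c)]_+^2<\infty$. Under* (A₁), *the conclusion of Theorem 3.1 holds if $c=2\mu-1$. Under* (A₁) *and* (A₂), *the conclusion of Theorem 3.2 holds if $c=\inf c_n$, with $c_n$ given by (3.15).*

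*Proof.* Take $\theta_n=\min\{\max\{\phi_n,\theta^*\},(1+\theta^*)/2\}$ and $\delta_n=[\phi_n-\theta_n]_+\|d_n\|$. Only finitely many $\delta_n$ are nonzero, and (3.1) holds. Proposition 3.2 gives $\mathrm H(c)$, which implies $\mathrm H(c_n)$ whenever $c_n\ge c$. □

**Remark 3.3.** The constant sequence $\theta_n=\theta^*(\inf c_n)$ always satisfies $\mathrm H(c_n)$. By Remark 3.1, Theorems 3.1 and 3.2 of [9] are therefore special cases of ours, after discarding finitely many steps if (3.3) requires it.

## 4. Numerical examples

The values below are computed from the formulas of Section 3.

**Example 4.1.** Table 1 lists constant inertial parameters for which Corollary 3.2 gives convergence without any safeguard. The exact values $\theta^*$ are admissible. When $\mu_1=\mu_2=\mu$, no larger constant is admissible for all problems in the first row.

**Table 1.** Values of $\theta^*$, truncated to three decimals.

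| $\mu$ | 0.75 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Algorithm 3.1, or Algorithm 3.2 with $T=I$ | 0.236 | 1/3 | 1/2 | 0.653 | 0.739 |
| Algorithm 3.2 with general $T$ and $\varphi_n=\frac12$ | 0.186 | 0.236 | 0.291 | 0.317 | 0.325 |

**Example 4.2.** Let $\mu_1=\mu_2=1$ and $\phi_n=\theta_n=\frac13(1+n^{-s})$, where $s>0$. Every term exceeds $\frac13$. By Corollary 3.1 and Proposition 3.2, Algorithm 3.1 converges weakly on every solvable SVIP if and only if $s>\frac12$.

For $B=0$ and $M_2=0$, the algorithm is the inertial proximal method (1.4). By Corollary 3.2, that method converges weakly whenever $M$ has a zero, $\phi_n\ge0$ and $\sum[\phi_n-\frac13]_+^2<\infty$.

**Example 4.3.** Let $\mu_1=\mu_2=1$, and let $\theta_n$ alternate between $\theta,\theta'\in(0,1)$. Then

$$a_1+a_2=\frac{\theta+\theta'+2\theta\theta'}{1-\theta\theta'}.$$

For $c_n=1$ and $\kappa_n=0$, the right side of (1.6) minus the left side equals

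$$(1-a_1-a_2)\sum x_n^2+\sum a_n(x_{n+1}-x_n)^2.$$

Thus $\mathrm H(1)$ holds if $a_1+a_2\le1$. Conversely, testing (1.6) with the indicator of $[N,2N]$ gives $(a_1+a_2-1)N\le C\sqrt N$ for all $N\ge2$. Hence the assertions of Corollary 3.1 hold if and only if

$$\theta+\theta'+3\theta\theta'\le1.$$

The boundary curve passes through the Alvarez–Attouch value $(\frac13,\frac13)$ and tends to the alternated inertia value $(1,0)$ of [11, 14]. For instance, $(\frac9{10},\frac1{37})$ is admissible.

## 5. Conclusions

For inertial bounds $\theta_n$ that stay away from $0$ and $1$, the safeguard in both theorems of [9] can be replaced by a Hardy inequality with a square-summable perturbation. For the SVIP with $\frac12<\mu_2\le\mu_1$, this condition is necessary and sufficient in the sense of Corollary 3.1, and a nonexpansive FPP can be included as in Remark 3.2. The counterexample is infinite-dimensional. We have not determined the exact condition in finite dimensions, for $\mu_1<\mu_2$, or for Algorithm 3.2 with a separate step for $T\ne I$.
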